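# NEARLY BALANCED SEMI-ASSIGNMENTS WITH ALMOST CONSTANT RECOURSE FOR ROWS OF BOUNDED SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the min-max semi-assignment problem when rows arrive and depart and each row admits at most $d$ columns. For fixed $d$ and $\varepsilon>0$, a deterministic online algorithm is given that keeps an integer solution in which every column $j$ has load less than $(1+\varepsilon)\rho_j+2$. Here $\rho$ is the most balanced fractional load vector of the current instance. The algorithm makes $2^{O((\log^* m)^3)}$ amortized reassignments per update, where $m$ is the largest number of rows present. A known lower bound is $\Omega(2^{\log^* m})$. For graphs, this gives an orientation that adapts to the current density at every vertex with an almost constant amortized number of flips.

**Key words:** semi-assignment, load balancing, recourse, dynamic edge orientation, Davenport–Schinzel sequence.

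## 1 INTRODUCTION

Let $A=(a_{ij})$ be a 0–1 matrix with $n$ columns and row sums $a_i$, and let $p_i$ be integers with $1\le p_i\le a_i$. The *load* of column $j$ in a matrix $x$ is $t_j^x=\sum_i x_{ij}$. We consider the problem

$$(P)\qquad \max_j t_j^x\to\min \tag{1}$$

subject to

$$\sum_j x_{ij}=p_i \text{ for all } i,\qquad 0\le x_{ij}\le a_{ij}\text{ for all } i,j, \tag{2}$$

with $x$ integer. A real matrix satisfying (2) is a *fractional solution*. Column $j$ is *admissible* for row $i$ if $a_{ij}=1$.

One may think of student $i$ taking $p_i$ subjects from a list, the aim being to spread the students evenly. If $a_i=2$ and $p_i=1$, the rows are the edges of a multigraph, a solution is an orientation, and the loads are the out-degrees.

Dung [9] solves (P) by improving an arbitrary solution along alternating sequences. Such a method can be resumed when a student arrives or leaves. We call either event an *update*, and ask how many entries of $x$ must change per update, on average, starting from the empty instance. This number is the *amortized recourse*. Keeping an exact optimum can require $\Omega(n)$ changes per update, even for forests [3]. So some slack is necessary.

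The maximum alone says little about evenness, and we use a stronger benchmark. Fix weights $w_j>0$; problem (P) corresponds to $w_j=1$. Let $\rho$ be the load vector of a fractional solution minimizing $\sum_j (t_j^x)^2/w_j$. This vector is unique. It is the lexicographically optimal base of Fujishige [10], and is computable in polynomial time.

Most earlier work concerns orientations of graphs whose arboricity never exceeds a given $\alpha$. Brodal and Fagerberg [3] obtained out-degree $O(\alpha)$ with $O(\log n)$ amortized flips. The logarithmic barrier was broken in 2026 [13, 16, 17]: the bound of [16] is $O(\log\log n)$, and [17] reaches a bound of iterated-logarithm type. By [18], any constant out-degree requires $\Omega(2^{\log^* n})$ amortized flips, even for forests and even offline. That paper also asks about the adaptive setting, where the bound must follow the current graph. In this setting Chekuri et al. [4] obtain out-degree $(1+\varepsilon)\max_j\rho_j+2$ with polylogarithmic recourse and worst-case time. Approximation of the individual $\rho_j$ is studied in [5]. With arrivals only, constant recourse suffices for a constant factor [12].

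Assume that $a_i\le d$ for every row, and fix $\varepsilon\in(0,1]$. We develop a deterministic online algorithm with the following properties.

1. After every update it holds an integer solution with
$$t_j^x<(1+\varepsilon)\rho_j+2\quad\text{for every column } j, \tag{3}$$
where $\rho$ belongs to the current instance. No bound on the optimum is given in advance, and a column may be admissible for any number of rows.
2. Its amortized recourse is $2^{O((\log^* m)^3)}$, where $m$ is the largest number of rows present at one time. The hidden constant depends only on $d$ and $\varepsilon$. By [18], this is optimal up to the power of $\log^* m$.
3. For $w_j=1$, the same solution is nearly optimal for (1) and for the sum of the $q$ largest loads, for every $q$.

This answers the question of [18] as far as recourse is concerned. We claim no improvement on [17] for a constant factor and a given $\alpha$, and the proofs below do not use [13, 16, 17].

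Several ideas are borrowed. Pushing edges away from an overloaded vertex comes from [3]. The recursion on binary labels is in the spirit of Cole and Vishkin [7] and of the private interior point algorithms described in [6]. Proposition 3 is a standard Davenport–Schinzel estimate [1, 15], reproved because we need its dependence on the order. We also use shifting [2], bit-by-bit rounding [14], and the idea of reducing degree splitting to sinkless orientation [11].

## 2 PRELIMINARY RESULTS

Write $z^+=\max(z,0)$ and $[T]=\{1,\dots,T\}$. The symbol $O^*(U)$ denotes a quantity at most $U\cdot2^{C(1+\log^*U)^3}$, where $C$ depends only on the parameters declared fixed. Note that $O^*(O^*(U))=O^*(U)$. All changing graphs and families start empty. Graphs may have parallel edges but no loops.

### Balanced loads

Let $x^*$ be a fractional solution with load vector $\rho$. The *level* of column $j$ is $\lambda_j=\rho_j/w_j$. The level $\lambda(i)$ of row $i$ is the $p_i$-th smallest level among its admissible columns.

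**Proposition 1.** *(a) If $a_{ij}=1$, then $\lambda_j>0$. Moreover, $x^*_{ij}=1$ if $\lambda_j<\lambda(i)$, and $x^*_{ij}=0$ if $\lambda_j>\lambda(i)$.*

*(b) Add a row with required sum $p$, and mark the new values by primes. Then $\rho'\ge\rho$ and $\sum_j(\rho'_j-\rho_j)=p$. The old rows satisfy $\lambda'(i)\ge\lambda(i)$ and $\sum_i\ln(\lambda'(i)/\lambda(i))\le p$.*

*(c) If all $w_j=1$, then $\rho$ minimizes the sum of the $q$ largest loads over all fractional solutions, for every $q$.*

*Proof.* (a) By first-order optimality, row $i$ of $x^*$ minimizes $\sum_j\lambda_jx_{ij}$ subject to (2). All three claims follow.

(b) The least amount that row $i$ can put on a set $S$ of columns is $g_i(S)=(p_i-\sum_{j\notin S}a_{ij})^+$. This function is supermodular. By (a), $x^*_i(S)=g_i(S)$ for every set of the form $S=\{j:\lambda_j>\tau\}$.

Suppose that $\lambda'_j\le\tau<\lambda_j$ for some $j$ and $\tau$. Let $S$ and $S'$ be the old and new sets of columns with level above $\tau$. Every old row satisfies

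$$x^*_i(S\setminus S')\le g_i(S)-g_i(S\cap S')\le g_i(S\cup S')-g_i(S')\le x_i^{*\prime}(S\setminus S').$$

Summing gives $\rho(S\setminus S')\le\rho'(S\setminus S')$, a contradiction. So no level decreases, and the total load grows by $p$.

Let $h_i$ be the sum of the $p_i$ smallest admissible values $\ln\lambda_j$. Then $h_i=\sum_jx^*_{ij}\ln\lambda_j$ and $h'_i\le\sum_jx^*_{ij}\ln\lambda'_j$. Hence

$$\sum_i\ln\frac{\lambda'(i)}{\lambda(i)}\le\sum_i(h_i'-h_i)\le\sum_{j:\rho_j>0}\rho_j\ln\frac{\rho'_j}{\rho_j}\le\sum_j(\rho_j'-\rho_j)=p.$$

(c) The set $\{j:\rho_j>\tau\}$ carries the least possible load. Thus $\sum_j(\rho_j-\tau)^+\le\sum_j(t_j^x-\tau)^+$ for every fractional solution $x$. The sum of the $q$ largest entries of a vector $t$ equals $\min_\tau\{q\tau+\sum_j(t_j-\tau)^+\}$. □

### Chains

Our next goal is Proposition 5. It moves events that alternate in time to common instants, where feasibility of the instance can be used.

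Fix $T$ and put $\Lambda=1+\log^*T$. Let $v(b)$ be the exponent of 2 in $b$, and $\beta(b)$ the number of ones in its binary expansion. For words $\sigma$ over $\{+,-\}$, define labels on $[T]$ by

$$\ell_\emptyset(z)=z,\qquad \ell_{\sigma+}(z)=1+\beta(\ell_\sigma(z)-1),\qquad \ell_{\sigma-}(z)=\beta(\ell_\sigma(z)).$$

We define *chains of type $\sigma$* recursively. They are subsets of $[T]$ along which $\ell_\sigma$ takes consecutive increasing values. The only chain of empty type is $[T]$.

For points $y\le y'$ of a chain $H$ of type $\sigma$, let $\operatorname{top}_H[y,y']$ be the point of $H\cap[y,y']$ that maximizes $v(\ell_\sigma)$. It is unique because the labels are consecutive. It is nondecreasing in both $y$ and $y'$. The chains of types $\sigma+$ and $\sigma-$ are, respectively, the sets

$$H^+(y)=\{z\in H:z\ge y,\ z=\operatorname{top}_H[y,z]\},$$
$$H^-(y)=\{z\in H:z\le y,\ z=\operatorname{top}_H[z,y]\}.$$

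Neighbours in $H^+(y)$ have old labels $b$ and $b+2^{v(b)}$. Neighbours in $H^-(y)$ have old labels $b-2^{v(b)}$ and $b$. So the new labels are indeed consecutive. If $y'\in H^+(y)$, then $H^+(y')$ is the part of $H^+(y)$ from $y'$ on. The symmetric statement holds for $H^-$.

Each letter replaces a label $b$ by at most $1+\log_2b$. We can therefore fix $h=O(\Lambda)$, $h\ge1$, such that chains whose type has length $h$ have at most two points.

**Proposition 2.** *Let $H,H'$ be chains of the same type, a word of length $r$.*

*(a) They coincide between any two common points.*

*(b) If $y_1\le\dots\le y_a$ lie alternately in $H$ and $H'$, then $y_i\in H\cap H'$ for $2r<i\le a-2r$.*

*Proof.* Both claims are trivial for $r=0$. Let $H,H'$ be obtained from chains $G,G'$. By symmetry, let the last letter be $+$.

(a) If $y\le y'$ are common points, then $G$ and $G'$ coincide on $[y,y']$ by induction. On this interval both $H$ and $H'$ equal $G^+(y)$.

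(b) By induction and (a), $G$ and $G'$ coincide on $[y_{i-2},y_i]$. Say $y_{i-2},y_i\in H$ and $y_{i-1}\in H'$. Then $y_i=\operatorname{top}_G[y_{i-2},y_i]=\operatorname{top}_{G'}[y_{i-1},y_i]$, so $y_i\in H'$. □

An *alternation* of two sets is a strictly increasing sequence whose terms lie alternately in them.

**Proposition 3.** *Let $a\ge2$. If no two of $S_1,\dots,S_J\subseteq[N]$ have an alternation of length $a$, then*

$$\sum_j|S_j|\le2^{O(a^2)}(2+\log^*N)^a(N+J).$$

*Proof.* For $a=2$ the sum is at most $N+J$. Let $a\ge3$, and cut $[N]$ into intervals. Call a set *global* if it meets more than one interval.

Consider one interval and the global sets that continue to its right. Inside the interval they have no alternation of length $a-1$, since it could be extended. The same holds for the global sets that continue to its left.

First use two halves. Induction on $a$ and $k$ gives

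$$\sum_j|S_j|\le2^aJ+(k+1)^aN\qquad\text{for }N\le2^k. \tag{4}$$

Indeed, (4) is clear for $k=0$. Otherwise, the $J_0$ global sets contribute at most $2\cdot2^{a-1}J_0+k^{a-1}N$, and the others at most $2^a(J-J_0)+k^aN$.

Now suppose that, for $a-1$, the bound $c_1J+c_2N'$ holds for all lengths $N'\le N$. Put $k=\lceil\log_2N\rceil$. If $k\le2^{a+2}$, use (4).

Otherwise, cut $[N]$ into at most $2N/(k+1)^a$ intervals of length at most $(k+1)^a$. Contract each interval to a point and apply (4). This shows that there are at most $2^aJ_0+2N$ incidences between global sets and intervals. So the global sets have total size at most $c_1(2^aJ_0+2N)+2c_2N$.

Treat the other sets recursively within their intervals. This replaces $k$ by at most $\lceil\log_2^2(k+1)\rceil$, so the depth is $O(1+\log^*N)$. The constants for $a$ are therefore $2^ac_1$ and $O(1+\log^*N)(c_1+c_2)+2^{O(a^2)}$. The claim follows by induction on $a$. □

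Place $N\le T^2$ *tokens* on points of $[T]$. Order them by position, breaking ties once and for all. Let $H_1,\dots,H_J$ be chains of one type, of length $r\le h$. Let $Y_j$ be the list of all tokens lying on $H_j$. For an integer $s\ge1$, a *window* is a list of $2s+1$ consecutive tokens of some $Y_j$.

**Proposition 4.** *For fixed $\eta\in(0,1)$, there is $A'=2^{O(\Lambda^2)}$, independent of $s$, such that the number of distinct windows is at most $(1+\frac{\eta}{2h})N+A'sJ$.*

*Proof.* Assume $J\ge1$. Let $S_j$ consist of the first tokens of those windows of $Y_j$ that are not windows of any $Y_i$ with $i<j$. We must bound $\sum_j|S_j|$. Proposition 2(a) gives the following fact.

(∗) If $i<j$, the tokens $y<y'$ belong to both $Y_i$ and $Y_j$, and $y\in S_j$, then $Y_j$ has fewer than $2s$ tokens in $(y,y']$.

In particular, $|S_i\cap S_j|\le2s$.

Mark every $2s$-th element of each $S_j$. Cut the list of all tokens into blocks of size $D=2sq^2$, the last possibly shorter; $q$ is chosen below. Let $Z_j$ be the set of blocks containing a marked element of $S_j$.

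For $i<j$, the sets $Z_i$ and $Z_j$ have no alternation of length $4r+4$. Otherwise, by Proposition 2(b), four consecutive tokens of a corresponding alternation would belong to both lists. Two of them are marked elements of $S_j$, contrary to (∗). Proposition 3 now gives

$$I:=\sum_j|Z_j|\le A_0(N/D+2J),\qquad A_0=2^{O(\Lambda^2)}.$$

Suppose that a block of size $D'$ belongs to $b$ of the sets $Z_j$. Let $f$ be the total size of its intersections with the corresponding $S_j$. By the Cauchy–Schwarz inequality, $f^2\le D'(f+2sb^2)$. Hence $f\le D'+2sqb$.

Outside the blocks of $Z_j$, the set $S_j$ has at most $2s(|Z_j|+1)$ elements. Thus

$$\sum_j|S_j|\le N+2s(q+1)I+2sJ\le(1+2A_0/q)N+(8qA_0+2)sJ.$$

Take $q=\lceil4hA_0/\eta\rceil$ and $A'=8qA_0+2$. □

Let $\theta=(\theta_0\le\dots\le\theta_k)$ be a sequence in $[T]$. Its *length* is $k=k_\theta$. A *trace* of $\theta$ is a sequence $y_1,\dots,y_k$ with $\theta_{i-1}\le y_i\le\theta_i$. A set $X$ *pierces* $\theta$ if $\theta$ has a trace consisting of distinct elements of $X$.

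**Proposition 5.** *Fix $\eta\in(0,1)$. There are $K=2^{O(\Lambda^3)}$ and, for each $\theta$, a function $\nu_\theta\ge0$ supported on $[\theta_0,\theta_k]$, with the following properties.*

*(a) $\sum_z\nu_\theta(z)\ge(1-\eta)k_\theta-K$.*

*(b) If $X\subseteq[T]$ pierces every member of a finite family $\Theta$, then*

$$\sum_z\max_{\theta\in\Theta}\nu_\theta(z)\le(1+\eta)|X|+\sum_{\theta\in\Theta}(\eta k_\theta+K).$$

*Proof.* Put $Q=\lceil18hA'/\eta\rceil$, $K=2A'Q^h$, and $s_r=Q^{h-r}$ for $0\le r<h$.

*Construction.* A *piece* of type $\sigma$ is a chain of type $\sigma$ together with a nondecreasing sequence in it. Its *depth* is the length of $\sigma$. The given sequence is a piece of depth 0.

Consider a piece $\theta_0,\dots,\theta_k$ on a chain $H$ of type $\sigma$, with depth $r<h$. Write $s=s_r$ and put

$$\theta'_i=\operatorname{top}_H[\theta_{i-s},\theta_{i+s}],\qquad s\le i\le k-s.$$

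This sequence is nondecreasing. Call $i$ *ahead* if $\theta'_i\ge\theta_{i+1}$, *behind* if $\theta'_i<\theta_{i-1}$, and *central* otherwise.

If $i-1$ is ahead, then $\theta'_i\in H^+(\theta'_{i-1})$. If $i$ is behind, then $\theta'_{i-1}\in H^-(\theta'_i)$. So the values $\theta'_i$ along a maximal run of ahead indices form a piece of type $\sigma+$. Those along a maximal run of behind indices form a piece of type $\sigma-$. These pieces are the *children*. If $k<2s$, there are none.

Continue to depth $h$. Let $\nu_\theta(z)$ be the number of pairs of consecutive terms that both equal $z$, counted over all descendants of $\theta$ of depth $h$.

Descendants of $\theta$ of the same type span disjoint intervals. Indeed, if two ahead indices have the same value $\theta'$, then all indices between them are ahead. The same holds for behind indices, and children stay within the span of their parent.

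*Proof of (a).* Suppose $i<j$ are central and $2\le j-i\le s-1$. Then

$$\theta_{i-1}\le\theta'_i<\theta_{i+1}\le\theta_{j-1}\le\theta'_j<\theta_{j+1}.$$

The distinct points $\theta'_i$ and $\theta'_j$ would lie in both defining intervals, which is impossible. So at most two of any $s$ consecutive indices are central. If $k\ge2s$, there are at most $2k/s-2$ central indices in all.

An ahead index is never directly followed by a behind index. Hence a piece of length $k$ has at most $4k/s$ children. Their total length lies between $k-2s-6k/s$ and $k$.

Let $J_r$ be the number of descendants of $\theta$ of depth $r$. Then $J_0=1$ and $J_{r+1}\le4k_\theta/s_r$, so

$$\sum_{r<h}s_rJ_r\le Q^h+4hk_\theta/Q. \tag{5}$$

A piece of depth $h$ has at most one pair of unequal consecutive terms. Therefore

$$\sum_z\nu_\theta(z)\ge k_\theta-2\sum_{r<h}s_rJ_r-\frac{6hk_\theta}{Q}-J_h\ge\Big(1-\frac{18h}{Q}\Big)k_\theta-2Q^h.$$

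*Proof of (b).* Traces pass from a piece to its children. Given a trace $y$ lying on $H$, put $y'_i=\operatorname{top}_H[y_{i-s},y_{i+s}]$ for $s<i\le k-s$. Define the *output* of $i$ to be $(y'_i,+)$ if $y'_i\ge y_i$, and $(y'_i,-)$ otherwise. By monotonicity, $\theta'_{i-1}\le y'_i\le\theta'_i$.

- If $i-1$ is ahead, then $y_i\le\theta'_{i-1}\le y'_i$. So the sign is $+$ and $y'_i\in H^+(\theta'_{i-1})$.
- If $i$ is behind, then $y'_i\le\theta'_i<y_i$. So the sign is $-$ and $y'_i\in H^-(\theta'_i)$.

Thus each child receives a trace on its own chain, made of outputs with its own sign.

Outputs are defined in this way for any nondecreasing sequence on $H$. Inserting terms into the sequence cannot decrease the number of indices with a given output. To see this, take the largest interval of $H$ whose top is $z$. Suppose it contains $n_1$ terms left of $z$, $n_2$ terms at $z$, and $n_3$ terms right of $z$. The outputs $(z,+)$ and $(z,-)$ then occur, respectively,

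$$\big(\min(n_1-s,s)+n_2+\min(n_3-s,0)\big)^+$$

and

$$\big(\min(n_1+n_2-s,0)+\min(n_3-s,s)\big)^+$$

times. Both expressions are nondecreasing in $n_1,n_2,n_3$.

Start with traces consisting of distinct elements of $X$. Let $\mu_\sigma(z)$ be the largest multiplicity of $z$ in the trace of any piece of type $\sigma$ arising from $\Theta$. Put $|\mu_\sigma|=\sum_z\mu_\sigma(z)$. Then $|\mu_\sigma|\le T^2$ and $|\mu_\emptyset|\le|X|$.

Place $\mu_\sigma(z)$ tokens at each $z$, and take the chains of the $J_\sigma$ pieces of type $\sigma$. Each trace is a subsequence of the token list of its chain. By Proposition 2(a), the output of a window does not depend on the list in which it is read. So $\mu_{\sigma\pm}(z)$ is at most the number of distinct windows with output $(z,\pm)$. Proposition 4 yields

$$|\mu_{\sigma+}|+|\mu_{\sigma-}|\le\Big(1+\frac{\eta}{2h}\Big)|\mu_\sigma|+A's_rJ_\sigma .$$

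Iterating and using (5), we obtain

$$\sum_{|\sigma|=h}|\mu_\sigma|\le(1+\eta)\Big(|X|+A'\sum_{\theta\in\Theta}(Q^h+4hk_\theta/Q)\Big).$$

If two consecutive terms of a piece equal $z$, so does the trace term between them. Since descendants of $\theta$ of one type span disjoint intervals, $\nu_\theta(z)\le\sum_{|\sigma|=h}\mu_\sigma(z)$. This proves (b). □

### Fractional orientations

In a *fractional orientation*, each edge gives its two ends nonnegative *shares* with sum 1. The load of a vertex is the sum of its shares.

Consider a changing graph in which vertex $u$ has a constant *scale* $L_u>0$ and a changing *capacity* $c_u\in[0,L_u]$. Changes arrive in batches. Let $U$ be the number of edge insertions and deletions. Let $V$ be the sum of the absolute values of all capacity changes.

Fix $\delta\in(0,1)$. Put $\eta=\delta/20$, and let $M$ be the least power of two that is at least $1/\eta$.

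**Pushing Procedure.** Give each new edge entirely to one end. After each batch, while some vertex $u$ has load greater than $c_u+\delta L_u$, perform a *push* at $u$: on every edge where $u$ has a positive share, move $1/M$ from $u$ to the other end.

**Proposition 6.** *Suppose that after every batch some fractional orientation has load at most $c_u$ at each $u$. Then the Pushing Procedure terminates and changes shares $O^*(U+V)$ times.*

*Proof.* Number the first $T$ pushes by $[T]$, and use these numbers as times. Let $X_u$ contain the time of every $M^2$-th push at $u$.

For each vertex $u$ that pushes, decompose $L_u-c_u$ by its level sets. This writes it as a finite sum $\sum_I\omega_I\mathbf 1_I$ over time intervals $I$. Here $\omega_I>0$, and $\sum_I\omega_I$ is at most $L_u$ plus the variation of $c_u$.

Regard each such $I$ as an *item* of weight $\omega_I$, present during $I$, with a single end $u$ of share 1. The edges are items of weight 1. A vertex that pushes has degree greater than $\delta L_u$ at that time. So the total weight satisfies

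$$\Omega:=\sum_e\omega_e\le U+2U/\delta+V.$$

At each push, charge every present item at the pushing vertex its share there, taken just before the push. Let $S$ be the total of these charges, multiplied by the weights. A push at $u$ contributes more than $(c_u+\delta L_u)+(L_u-c_u)$. Hence

$$S\ge(1+\delta)M^2\sum_uL_u|X_u|. \tag{6}$$

Cut the lifetime of item $e$ greedily into shortest intervals in which each of its ends pushes at least $M^2$ times. This gives $k_e$ intervals and a remainder. In each of these parts, some end pushes at most $M^2$ times.

For an edge, pair opposite moves between the same two neighbouring share values. A pair is charged $1+1/M$, and at most $M$ moves remain unpaired. So an edge is charged at most $M^2+2M$ in each part. The same bound is clear for the other items. Thus

$$S\le(1+2\eta)M^2\Big(\sum_e\omega_ek_e+\Omega\Big). \tag{7}$$

The start of the lifetime and the ends of the $k_e$ intervals form a sequence of length $k_e$. It is pierced by $X_u$ for each end $u$ of $e$. Let $\nu_e$ and $K$ be given by Proposition 5, with $\eta^2$ in place of $\eta$.

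For each time $z$, fix an orientation as in the hypothesis. Let $\xi_{eu}(z)$ be $\omega_e$ times the share of $u$ in $e$ under this orientation, and 0 if $e$ is absent. Then $\sum_e\xi_{eu}(z)\le L_u$.

Fix $u$. For the analysis only, select each item at $u$ independently with probability $q_e=\min\{1,\omega_e/(\eta L_u)\}$. Let $W(z)$ be the sum of $\xi_{eu}(z)/q_e$ over the selected items. Conditioned on the selection of any one item, $W(z)$ has mean at most $(1+\eta)L_u$.

A maximum is at least a weighted average. Jensen's inequality therefore gives

$$\mathbb E\max_{e\text{ selected}}\nu_e(z)\ \ge\ \mathbb E\sum_{e\text{ selected}}\frac{\xi_{eu}(z)\nu_e(z)}{q_eW(z)}\ \ge\ \frac{\sum_e\xi_{eu}(z)\nu_e(z)}{(1+\eta)L_u},$$

where terms with $\xi_{eu}(z)=0$ are omitted. Sum over $z$, and use Proposition 5(b) and $L_uq_e\le\omega_e/\eta$:

$$\sum_{z,e}\xi_{eu}(z)\nu_e(z)\le(1+\eta)^2L_u|X_u|+2\sum_{e\ni u}\omega_e(\eta k_e+K/\eta).$$

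Now sum over $u$. The left side becomes $\sum_e\omega_e\sum_z\nu_e(z)$, because $\nu_e$ is supported on the lifetime of $e$. Proposition 5(a) yields

$$(1-5\eta)\sum_e\omega_ek_e\le(1+\eta)^2\sum_uL_u|X_u|+5K\Omega/\eta. \tag{8}$$

Since $(1+2\eta)(1+\eta)^2<(1-5\eta)(1+\delta)$, inequalities (6)–(8) imply $S=O(K\Omega)$.

Every change of a share is charged at least $1/M$, and every push changes some share. So the number of changes, and hence $T$, is $O(K(U+V))$. As $K=O(\sqrt T)$, we get $T=O((U+V)^2)$. The procedure therefore terminates, and $\log^*T\le\log^*(U+V)+O(1)$. □

### Integer orientations

We often keep a changing set in *groups* of a prescribed size, all but at most one of them full. An insertion or deletion moves at most one other element. In particular, a vertex can be split into groups of edge ends at the cost of $O(1)$ edge updates per update.

**Proposition 7.** *Under $U$ edge updates, one can let each vertex $u$ own exactly $\lfloor\deg(u)/3\rfloor$ incident edges, no edge being owned twice, with $O^*(U)$ changes of ownership.*

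*Proof.* Split the vertices into groups of three edge ends. It now suffices that each vertex of degree 3 owns one edge and the others own none.

Let $F$ be the graph of owned edges. The ownership itself orients $F$ with loads at most 1. So Proposition 6 applies to $F$, with $c_u=L_u=1$ and $\delta=1/4$.

Call an edge of $F$ *reserved* for an end whose share is less than $1/2$. An edge is reserved for at most one end. A vertex with three edges in $F$ has a reserved edge, because $3/2>5/4$.

A vertex whose degree drops below 3 releases its edge. Suppose that $u$ needs an edge. If it has an edge outside $F$, it takes that edge. Otherwise it takes an edge reserved for it from the present owner, and we continue with that owner.

A step of the second kind leaves $F$ and the shares unchanged. It decreases the number of edges of $F$ that are not reserved for their owners. This number grows by at most one when an edge enters $F$ or a share changes. An edge enters $F$ at most once for each time a vertex reaches degree 3. So $F$ undergoes $O(U)$ updates, and there are $O^*(U)$ steps in all. □

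**Proposition 8.** *Fix $g\ge0$. Consider a family of sets of size $3^g$ under $U$ insertions and deletions, in which no element ever belongs to more than $2^g$ sets. One can maintain distinct representatives of the sets with $O^*(U)$ changes.*

*Proof.* The case $g=0$ is trivial. Otherwise, for each element, keep the sets containing it in groups of two. Form a graph whose vertices are the sets. A full group gives an edge between its two sets. A single set left over is joined to a new leaf.

Each set has degree $3^g$, and by Proposition 7 it owns $3^{g-1}$ edges. Let it retain the corresponding elements. Each element is retained by at most $2^{g-1}$ sets. The reduced family undergoes $O^*(U)$ updates, and we apply induction, processing deletions first. □

**Proposition 9.** *Fix $\zeta>0$. Under $U$ edge updates, one can maintain an orientation with*

$$\operatorname{indeg}(u)-\operatorname{outdeg}(u)\le\zeta\deg(u)+2\quad\text{for all }u,$$

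*using $O^*(U)$ flips.*

*Proof.* Split the vertices into groups of $D=\lceil2/\zeta\rceil$ edge ends. It suffices to achieve a difference of at most 2 at each new vertex.

At each vertex, pair the edge ends, leaving at most one unpaired. This decomposes the graph into open and closed trails. Choose $g$ with $2^g\ge D$, and put $R=3^gD+1$.

Maintain a maximal family of edge-disjoint subtrails with $R$ edges each. An update destroys $O(1)$ of them. The affected uncovered stretches have total length $O(R)$, so $O(1)$ new subtrails restore maximality.

Each subtrail has at least $3^g$ distinct inner vertices, of which we fix $3^g$. Each vertex is inner to at most $D$ subtrails. Choose distinct representatives by Proposition 8, and cut each subtrail at one inner visit to its representative.

The resulting trails have fewer than $3R$ edges each, and they change $O^*(U)$ times. At most three trail ends meet at any vertex.

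Orient consistently every trail that is closed or has both ends at one vertex. Regard the other trails as edges between their ends, and apply Proposition 7. Direct an owned trail away from its owner. An unowned trail keeps its direction, chosen arbitrarily when it is formed. A vertex with three trail ends then has an outgoing one, so every difference is at most 2. □

## 3 THE ONLINE BALANCING ALGORITHM FOR (P)

Proposition 6 has an error proportional to a constant scale, whereas $\rho_j$ may vary over many orders of magnitude. We therefore sort the rows by level and treat each range of levels separately.

Let $\gamma$ be the largest power of $1/2$ with $(1+\gamma)^3\le1+\varepsilon$. Put

$$B=8/\gamma,\qquad \delta=\gamma2^{-B-6}/d,\qquad 2^k=BM/\gamma,$$

where $M$ is the number used by the Pushing Procedure for this $\delta$.

A *band* is a set of $B$ consecutive integers. Two bands are *aligned* if one is a translate of the other by a multiple of $B$. So the bands form $B$ aligned families, each of which partitions the integers.

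**Balancing Algorithm for (P)**

The following steps are carried out after each update.

**Step 0: Restarting.** If the number of updates since the last restart exceeds the number of rows present at that restart, discard all data. Then insert the present rows one by one, using Steps 1–4.

**Step 1: Classes.** Compute $\rho$. Each row $i$ has an integer *class* $\kappa(i)$, and each column with $\rho_j>0$ has a class $\kappa_j$. A class is set to the integer nearest to $\log_2$ of the level. It is reset only when it differs from $\log_2$ of the level by more than 1.

For column $j$, call a band $I$ *high* if $\min I\ge\kappa_j+3$, *low* if $\max I\le\kappa_j-3$, and *near* otherwise.

**Step 2: Pushing.** For each band $I$, let $G_I$ be the bipartite graph joining the rows with class in $I$ to their admissible columns. Write $\deg_I(j)$ for the degree of $j$ in $G_I$.

Row $i$ has scale $d$ and capacity $a_i-p_i$. Column $j$ has scale $L_{jI}=w_j2^{\max I+3}$ and capacity

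$$c_{jI}=\begin{cases}\deg_I(j), & I\text{ high},\\ \rho_j-\sum_{I'}\deg_{I'}(j), & I\text{ near},\\ 0, & I\text{ low, or }\rho_j=0,\end{cases}$$

where $I'$ runs over the high bands aligned with $I$.

Run the Pushing Procedure in each $G_I$. Let $\bar x_{ij}$ be the share of $j$ in the edge $ij$, averaged over the $B$ graphs containing row $i$. Put $\bar x_{ij}=0$ if $a_{ij}=0$.

**Step 3: Restoring the row sums.** Put $y_{ij}=\min\{1,(1+\gamma)\bar x_{ij}\}$. In each row, decrease the entries from left to right, keeping them nonnegative, until their sum is $p_i$.

**Step 4: Rounding.** Start from $y$, and do the following for $l=k,k-1,\dots,1$. In each row, pair from left to right the entries that are odd multiples of $2^{-l}$. Each pair is an edge between two columns, and these edges form a graph $F_l$. Maintain an orientation of $F_l$ by Proposition 9, with $\zeta=\gamma2^{-k}$. In each pair, add $2^{-l}$ to the entry at the head and subtract $2^{-l}$ from the entry at the tail. The final matrix is $x$.

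**Proposition 10.** *After every update, $x$ is an integer solution of (2) that satisfies (3).*

*Proof.* Let $a_{ij}=1$. By Proposition 1(a), $x^*_{ij}=1$ if $\kappa(i)\ge\kappa_j+3$, and $x^*_{ij}=0$ if $\kappa(i)\le\kappa_j-3$. So giving share $x^*_{ij}$ to $j$ and share $1-x^*_{ij}$ to $i$ respects all capacities in $G_I$. It also follows that $0\le c_{jI}\le\rho_j$.

If $I$ is not low, then $\rho_j\le w_j2^{\kappa_j+1}\le L_{jI}$. Thus Proposition 6 applies to every $G_I$.

Fix a column with $\rho_j>0$; the other columns are admissible for no row. In a high band its load is at most its degree, which equals its capacity. In any other band its load is at most $c_{jI}+\delta L_{jI}$. These other bands have $\max I\le\kappa_j+B+1$, so their scales sum to at most $w_j2^{\kappa_j+B+5}\le2^{B+6}\rho_j$.

All but four aligned families contain exactly one near band, and in each of these the capacities sum to $\rho_j$. In each of the other four they sum to at most $2\rho_j$. Hence

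$$t_j^{\bar x}\le\frac{B+4+\delta2^{B+6}}{B}\,\rho_j\le(1+\gamma)\rho_j.$$

The load bound at row $i$ gives $\sum_j\bar x_{ij}\ge p_i-\delta d\ge p_i-\gamma/2$. We check that the row sum in Step 3 is at least $p_i$ before any decrease. Suppose that $q$ entries equal 1. If $q<p_i$, the other entries sum to at least

$$(1+\gamma)(p_i-q-\gamma/2)\ge p_i-q.$$

So $y$ is a fractional solution with $t_j^y\le(1+\gamma)^2\rho_j$. Its entries are multiples of $2^{-k}$.

In round $l$ of Step 4, each row has an even number of odd multiples of $2^{-l}$, because its sum is an integer. The round preserves (2) and leaves multiples of $2^{-(l-1)}$. Zero entries stay zero, so $j$ has degree at most $2^kt_j^y$ in $F_l$. Therefore

$$t_j^x\le t_j^y+\sum_{l=1}^k2^{-l}(\gamma t_j^y+2)<(1+\gamma)^3\rho_j+2.\qquad\square$$

**Recourse of the Balancing Algorithm**

Consider first $U$ updates from the empty instance, without restarts. Constants may depend on $d$ and $\varepsilon$.

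*Step 1.* Apply Proposition 1(b), reading a departure backwards. The total variation of $\rho$ is at most $dU$, and so is that of the numbers $\ln\lambda(i)$. Between two settings of a class, the level changes by a factor of at least $\sqrt2$. So rows change class $O(U)$ times.

Now suppose that the class of column $j$ is set, reset or dropped. The values of $\rho_j$ just before and just after this event are at most a constant times the variation of $\rho_j$ since the previous such event, or since the start. These values therefore sum to $O(U)$.

*Step 2.* An arrival, a departure or a change of class of a row causes at most $2Bd$ edge updates. While the class of column $j$ is unchanged, its capacities change in total by a constant times the changes in $\rho_j$ and in its degrees. When its class is set, reset or dropped, we use $\sum_Ic_{jI}\le2B\rho_j$ and the previous paragraph.

So the edge updates and capacity changes, summed over all bands, amount to $O(U)$. By Proposition 6, the entries of $\bar x$ change $O^*(U)$ times.

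*Steps 3 and 4.* Each row of $y$ depends only on the same row of $\bar x$. A change in one row before round $l$ causes $O(d)$ updates of $F_l$. The rounds do not affect earlier steps, and their number $k$ is constant. Applying Proposition 9 once per round shows that the entries of $x$ change $O^*(U)$ times.

*Step 0.* A run that starts with $m_0$ rows handles $O(m_0+1)$ updates, including the initial insertions. Its cost, including the discarded solution, is $O^*(m_0+1)$. Moreover, $m_0+1$ is at most a constant times the number of updates since the preceding restart. Since $m_0\le m$, we obtain our main result.

**Proposition 11 (main result).** *Fix $d$ and $\varepsilon\in(0,1]$, and let the weights $w_j>0$ be arbitrary. Suppose that rows with $a_i\le d$ arrive and depart, starting from the empty instance, and that at most $m$ rows are present at any time. The Balancing Algorithm is deterministic and online. After every update it holds an integer solution with $t_j^x<(1+\varepsilon)\rho_j+2$ for every column $j$. During $U$ updates it changes at most*

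$$U\cdot2^{C(1+\log^*m)^3}$$

*entries, where $C$ depends only on $d$ and $\varepsilon$.*

**Remark 1.** Let $w_j=1$. By Proposition 1(c), the sum of the $q$ largest loads is always less than $1+\varepsilon$ times its current minimum, plus $2q$. In particular, the objective (1) is less than $(1+\varepsilon)t^*+2$, where $t^*$ is the current optimum of (P).

For a graph, $\max_j\rho_j$ is the current maximum subgraph density, and $\rho_j$ is the local density of vertex $j$ in the sense of [8]. So the out-degree guarantee of [4] holds vertex by vertex, with almost constant amortized recourse.

**Remark 2.** For a forest with $w_j=1$ we have $\rho_j<1$, so (3) forces out-degree at most 3. The lower bound of [18] therefore applies. For fixed $d\ge2$ and $\varepsilon$, the optimal amortized recourse for (3) is $2^{(\log^*m)^{\Theta(1)}}$.

**Illustrative example.** Take $\varepsilon=0.01$ and $w_j=1$. Let the graph be the disjoint union of a changing forest and a clique on 201 vertices. Then $\rho_j=100$ on the clique and $\rho_j<1$ elsewhere. A bound in terms of arboricity allows out-degree 100 or more at every vertex. The Balancing Algorithm keeps out-degree at most 102 on the clique and at most 3 on the forest. Once the clique is deleted, every out-degree is at most 3.

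**Remark 3.** Proposition 11 bounds amortized reassignments. It does not give an almost constant running time, since Step 1 recomputes $\rho$, and the constant $C$ is large. We have not determined the correct power of $\log^*m$, which lies between 1 and 3. Rows of unbounded size and worst-case recourse are not covered.
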